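# A Short Proof of the Truncation Bound for Point-Wise Powers, With the Exact Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amini, Karbasi and Marvasti recover a low-rank matrix from an unknown point-wise power $\mathbf B_{n\times n}$ of it by truncating the Taylor series of $\det[b_{i,j}^x]$. Their analysis ends in an error bound whose rate is $M=\max|\ln b_{i,j}|$. We show that this bound is false as printed for every $n\ge2$. For any matrix with nonzero entries, we prove that it holds with a rate $\mu$ in place of $M$ if and only if $\mu\ge\tau$, where $\tau\le nM$ is the exponential type of the determinant. This establishes the printed bound for every matrix for which it is true, and a corrected bound for the rest. The proof of the bound needs only the definition of the determinant, a row subtraction, an elementary factorial estimate and a geometric series.**

***Index Terms*—Exponential sum, low-rank matrix, point-wise operator, truncation error.**

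## I. Introduction

Raising the entries of a low-rank matrix $\mathbf A$ to a real power $p$ usually hides its rank. Amini, Karbasi and Marvasti [1] recover $p$ from the resulting matrix $\mathbf B$ by locating the root $1/p$ of $T(x)=\det[b_{i,j}^x]$. To do so, they replace $T$ by a Taylor polynomial, so the method depends on a bound for the truncation error. That bound, [1, Theorem 3], is the guarantee announced in their abstract and the end point of their Lemma 1 and Theorem 2. We take it as the main theorem of [1].

The bound cannot be proved for all matrices as it stands. It says that the Taylor coefficients of $T$ decay about as fast as those of $e^{Mx}$, where $M=\max|\ln b_{i,j}|$. However, each term of a determinant is a product of $n$ entries and can grow like $e^{nMx}$. Two examples show the effect.

### A. A Matrix of Order Two

For

$$\mathbf B=\begin{bmatrix}e&e^{-1}\\ e^{-1}&e\end{bmatrix}$$

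we have $M=1$ and $T(x)=e^{2x}-e^{-2x}$. Truncating at degree $6$ leaves an error of at least $2\cdot2^7/7!>0.050$ at $x=1$. The bound of [1] is below $0.033$.

### B. A Rank-Deficient Matrix

The matrix $\mathbf B=[i+j-1]_{3\times3}$ has rank two, and

$$T(x)=15^x-16^x-20^x+2\cdot24^x-27^x.$$

Here $T$ grows at the rate $\ln27$, while $M=\ln5$. By Theorem 3 below, the bound therefore also fails within the low-rank model of [1].

We give a short proof of the bound for every rate at which it is valid, with a smaller prefactor than the printed one.

### C. Related Work

The only earlier argument for the truncation bound that we know is the one in [1]. It expands each Taylor coefficient by the multinomial theorem and regroups the result into auxiliary determinants. It then applies Hadamard's inequality to each of them, sums the multinomial coefficients, and uses Stirling's inequality. The error is in [1, eq. (21)], where the sum of the multinomial coefficients is taken to be $q^n$ instead of $n^q$. Our proof uses none of these five steps.

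Its ingredients are known. The expansion of $T$ into exponentials appears in [1, Lemma 1], and Damm and Dietrich [2, Corollary 4.8] use it to count roots. The zero of $T$ at the origin is part of [1, Theorem 2]. We obtain this zero by a standard row subtraction, used for example in [3, Proposition 9.1]. Both facts are derived below. Our contribution is to use the zero, which plays no part in the estimate of [1], to absorb the number $n!$ of exponentials. The converse is an instance of the classical relation between the type of an entire function and its Taylor coefficients [4].

The remaining theorem of [1] bounds the rank of an integer point-wise power. It already has a very short proof, given by Alon [5], and equality holds generically [2, Theorem 4.5]. We include that proof for completeness and do not claim to simplify it.

Section II fixes the notation and states the problem. Section III contains the proofs, Section IV compares the bounds numerically, and Section V concludes.

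## II. Notations and Statement of the Problem

### A. Notations

Let $\mathbf B_{n\times n}$ have nonzero real or complex entries. Fix a logarithm $\ell_{i,j}$ of each entry, taking the real logarithm for positive entries. Put $M=\max|\ell_{i,j}|$ and $\mathbf B^{\odot x}=[e^{x\ell_{i,j}}]$, and write

$$T(x)=\det\mathbf B^{\odot x}=\sum_{q\ge0}t_qx^q,\qquad E_N(x)=\sum_{q>N}t_qx^q.$$

By the definition of the determinant,

$$T(x)=\sum_{\sigma\in S_n}\operatorname{sgn}(\sigma)\,e^{x\sum_i\ell_{i,\sigma(i)}}=\sum_{\lambda\in\Lambda}c_\lambda e^{\lambda x}.\tag{1}$$

In the last sum, equal exponents have been merged and terms with coefficient zero have been dropped. The *type* of $T$ is $\tau=\max_{\lambda\in\Lambda}|\lambda|$, with $\tau=0$ if $\Lambda$ is empty. From (1) we read off

$$q!\,t_q=\sum_\lambda c_\lambda\lambda^q,\qquad\sum_\lambda|c_\lambda|\le n!,\qquad\tau\le nM.\tag{2}$$

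*Problem Statement:* Determine the rates $\mu\ge0$ for which

$$|E_N(x)|\le\frac{n^{n/2}\,(e\mu|x|)^{N+1}}{\sqrt{2\pi}\,(N+1)^{N+1.5-n}\left(1-\frac{e\mu|x|}{N+1}\right)}\tag{3}$$

holds for all $x$ and all integers $N\ge\lceil e\mu|x|\rceil$.

Theorem 3 of [1] asserts that $\mu=M$ is always such a rate. It is printed with $x$ in place of $|x|$, which is the same statement for $x\ge0$. For $x<0$ the modulus is needed to keep the right side non-negative.

## III. Main Results

We treat integer powers first and real powers second. The two parts are independent.

### A. Integer Powers

*Theorem 1 ([5], [1, Theorem 1]):* If $\mathbf A_{n\times n}$ has rank $k$ and $p$ is a positive integer, then $\mathbf A^{\odot p}=[a_{i,j}^p]$ has rank at most $\min\{n,\binom{k+p-1}{p}\}$.

*Proof (Alon):* Let $\mathbf v_1,\dots,\mathbf v_k$ span the rows of $\mathbf A$. Each row of $\mathbf A^{\odot p}$ is the point-wise $p$th power of a linear combination of these vectors. It therefore lies in the span of the $\binom{k+p-1}{p}$ point-wise products $\mathbf v_{i_1}\odot\cdots\odot\mathbf v_{i_p}$ with $i_1\le\dots\le i_p$. ■

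### B. Real Powers

The next theorem is the main result.

*Theorem 2:* Let $\mathbf B_{n\times n}$ have nonzero entries, and let $\mu\ge\tau$. For an integer $N\ge0$, put $m=N+1$ and $\rho=e\mu|x|/m$. If $\rho<1$, then

$$|E_N(x)|\le\frac ne\cdot\frac{m^{n-1}\rho^m}{1-\rho}.\tag{4}$$

In particular, (3) holds for all $x$ and all $N\ge\lceil e\mu|x|\rceil$.

*Proof:* Subtract the first row of $\mathbf B^{\odot x}$ from the others. Each of the $n-1$ new rows vanishes at $x=0$, so $x^{n-1}$ divides $T(x)$. Hence only indices $q\ge\max\{m,n-1\}$ contribute to $E_N$.

For such $q$ we have $n!=n\,(n-1)!\le nq^{n-1}$. We also have $q!\ge e(q/e)^q$, because $\ln q!\ge\int_1^q\ln t\,dt$. Thus (2) gives

$$|t_qx^q|\le\frac{n!\,(\mu|x|)^q}{q!}\le\frac ne\cdot\frac{(e\mu|x|)^q}{q^{\,q-n+1}}\le\frac ne\cdot\frac{(e\mu|x|)^q}{m^{\,q-n+1}}=\frac ne\,m^{n-1}\rho^q.$$

Summing over $q\ge m$ proves (4).

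The right side of (3) is that of (4) with $n/e$ replaced by $n^{n/2}\sqrt{m/(2\pi)}$. The latter factor is larger, since $n\le n^{n/2}$ and $\sqrt{2\pi}<e$. ■

The condition $\mu\ge\tau$ cannot be weakened, for any matrix.

*Theorem 3:* Let $\mathbf B_{n\times n}$ have nonzero entries, and let $\mu\ge0$. If (3) holds at one point $x\ne0$ for all sufficiently large $N$, then $\mu\ge\tau$.

*Proof:* Apply (3) to both terms of $t_qx^q=E_{q-1}(x)-E_q(x)$. For large $q$ this gives $|t_q|\le Cq^n(e\mu/q)^q$, with $C$ independent of $q$. Since $(q!)^{1/q}/q\to1/e$,

$$\limsup_{q\to\infty}|q!\,t_q|^{1/q}\le\mu.\tag{5}$$

We may assume $\tau>0$. By (2), for small $w$,

$$\sum_{q\ge0}q!\,t_qw^q=\sum_{\lambda\in\Lambda}\frac{c_\lambda}{1-\lambda w}.$$

The exponents $\lambda$ are distinct and every $c_\lambda$ is nonzero, so the poles of this rational function nearest to the origin have modulus $1/\tau$. The series thus has radius of convergence $1/\tau$, and the left side of (5) equals $\tau$. ■

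*Remark 1:* By Theorems 2 and 3, the statement of [1, Theorem 3] is true for a given $\mathbf B$ exactly when $\tau\le M$. It becomes true for every $\mathbf B$ with nonzero entries when $M$ is replaced by $nM$ in both the bound and the condition on $N$. This choice does not require computing $\tau$.

*Remark 2:* No rate smaller than $nM$ works for all matrices with given $n$ and $M>0$. Take $e^M$ on the diagonal and $e^{-M}$ elsewhere. Only the identity permutation contributes the exponent $nM$ in (1), so $\tau=nM$. In particular, the printed bound fails for every $n\ge2$. The rescaling recommended in [1] leaves these counterexamples unchanged, since their largest and smallest entries have geometric mean one.

*Remark 3:* The expansion in [1, Theorem 2] was not needed above, but it also has a direct derivation. Row $i$ of $\mathbf B^{\odot x}$ is the absolutely convergent series $\sum_{r\ge0}\frac{x^r}{r!}(\ell_{i,1}^r,\dots,\ell_{i,n}^r)$. Linearity in each row gives

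$$T(x)=\sum_{q_1,\dots,q_n\ge0}\frac{x^{q_1+\dots+q_n}}{q_1!\cdots q_n!}\det\big[\ell_{i,j}^{q_i}\big].$$

Collecting equal powers of $x$, and omitting those below $x^{n-1}$ by the row subtraction, yields [1, eq. (15)].

*Remark 4:* Restoring $n^q$ in the argument of [1] gives $|t_q|\le n^{n/2}(nM)^q/q!$. Compared with our estimate $n!\,\tau^q/q!$, this has a better constant for $n\ge3$ and a worse rate whenever $\tau<nM$. For positive entries, a deeper tool combines the two advantages.

Bernstein's inequality [6, Theorem I] states that if $f$ is entire, $f(z)=O(e^{\tau|z|})$, and $|f|\le K$ on $\mathbb R$, then $|f'|\le\tau K$ on $\mathbb R$. For real $y$, the entries of $\mathbf B^{\odot\mathrm iy}$ have modulus one, so Hadamard's inequality gives $|T(\mathrm iy)|\le n^{n/2}$. Applying Bernstein's inequality $q$ times, starting from $f(y)=T(\mathrm iy)$, gives $|t_q|\le n^{n/2}\tau^q/q!$. This refinement is not needed for (3).

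## IV. Numerical Results

Table I evaluates the bounds at $x=1$ for the matrix of Section I-A, where $M=1$ and $\tau=2$. The exact error is the sum of $2^{q+1}/q!$ over odd $q>N$. Each listed $N$ meets the hypotheses of both bounds.

**TABLE I.** Truncation error and bounds, to two significant digits

| $N$ | Bound printed in [1] | Exact $E_N(1)$ | Bound (4) with $\mu=2$ |
|---|---|---|---|
| 6 | $3.2\times10^{-2}$ | $5.4\times10^{-2}$ | $3.9$ |
| 10 | $8.1\times10^{-6}$ | $1.1\times10^{-4}$ | $6.9\times10^{-3}$ |
| 14 | $4.2\times10^{-10}$ | $5.1\times10^{-8}$ | $4.2\times10^{-6}$ |

The printed bound lies below the exact error in all three rows, by a growing factor.

## V. Conclusion

For a matrix with nonzero entries, the determinant of a point-wise power is a signed sum of $n!$ exponentials that vanishes to order at least $n-1$ at the origin. These two facts give the truncation bound (3) for every rate $\mu\ge\tau$, and no smaller rate is valid. The rate $M$ of [1] is therefore correct exactly when $\tau\le M$. The best replacement that depends only on $n$ and $M$ is $nM$.
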